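\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{Plateaus in First-order Non-convex Optimization:\\ Tight Bounds for Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence rates derived from non-uniform \L{}ojasiewicz inequalities contain a constant that is exponentially small on plateaus. We determine which algorithms can avoid this constant when minimizing the mean squared error of a realizable generalized linear model (GLM), i.e., a single sigmoid neuron, on arbitrary bounded data. Let $W$ be the distance from the initialization to the solution and $d$ the dimension. Allowing known or unknown offsets in the logits, the number of gradient queries that a deterministic algorithm needs to reach error $\epsilon$ is
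\[
\min\big\{ d,\ (e^{W}/\epsilon)^{1/3} \big\},
\]
up to factors polynomial in $W$ and $\log(1/\epsilon)$. Without offsets, the lower bound still holds for gradient descent with any step sizes, normalization, momentum or coordinate-wise scaling. In contrast, a standard regularized Newton method needs only $O(W^6 + W^4 \log(1/\epsilon))$ iterations on the same non-convex objective, whatever the dimension, the conditioning of the data or the \L{}ojasiewicz coefficient. This follows from a general theorem under a new property, \emph{Non-uniform Self-concordance} (NSC). Finally, for zero initialization without offsets, we show that gradient and momentum methods still need exponential time or exponentially large iterates, while a different first-order method is polynomial.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Gradient methods reach global optima of several non-convex objectives in machine learning, but they can first spend a long time on plateaus. The non-uniform analysis of \citet{mei2021} accounts for both facts. We begin by recalling its two ingredients. All vector norms are Euclidean.

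\begin{definition}[Non-uniform \L{}ojasiewicz (N\L{}), \citealp{mei2020}]
A differentiable $f:\R^d\to\R$ satisfies N\L{} with coefficient $C(\theta)>0$ and degree $\xi$ if $\|\nabla f(\theta)\| \ge C(\theta)\cdot (f(\theta)-\inf f)^{1-\xi}$ for all $\theta$.
\end{definition}

\begin{definition}[Geometry-aware Normalized Gradient Descent (GNGD), \citealp{mei2021}]
Given a local smoothness coefficient $\beta(\theta)$, update $\theta_{t+1} \gets \theta_t - \eta\cdot \nabla f(\theta_t)/\beta(\theta_t)$.
\end{definition}

\citet{mei2021} prove that GNGD converges linearly for softmax policy gradient and for the mean squared error (MSE) of a generalized linear model (GLM). Normalization improves the dependence of the rate on $C=\inf_t C(\theta_t)$ from $C^2$ to $C$. The running time therefore depends on how small $C$ can be. For unnormalized policy gradient, \citet{li2021} showed that this constant can hide exponential time.

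For the GLM, $C$ is exponentially small in the size of the logits. Other analyses of gradient methods on this objective have the same feature \citep{hazan2015,foster2018,yehudai2020,frei2020,wang2023}. For general bounded data they depend on the smallest slope of the sigmoid, which is $e^{-\Theta(W)}$ on a ball of radius $W$. Polynomial bounds are known if one follows the gradient of the convex cross-entropy loss instead \citep{auer1995,kakade2011}, but that option does not tell us how to optimize a landscape with plateaus. This leaves a basic question. \emph{Can a better step size, a better first-order method, or any generic optimizer remove the exponential cost of plateaus?}

We answer this question for GLMs.
\begin{itemize}
\item[(1)] First-order methods cannot remove the cost. We identify their optimal complexity, $\min\{d,(e^W/\epsilon)^{1/3}\}$, up to polynomial factors in $W$ and $\log(1/\epsilon)$ (\cref{thm:upper,thm:lower}). The lower bound covers every deterministic algorithm when logits may have offsets. In the offset-free setting of \citet{mei2021}, it covers GNGD and all the usual gradient methods with arbitrary step sizes.
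\item[(2)] Curvature information does remove it. Newton's method, regularized by the gradient norm, converges globally and linearly with constants polynomial in $W$ (\cref{thm:newton}). To our knowledge, this is the first such guarantee for a generic optimizer that is independent of both the dimension and the data.
\item[(3)] Zero initialization does not help gradient or momentum methods whose iterates have subexponential norm (\cref{thm:zero}). It does allow a polynomial first-order method of another kind (\cref{thm:ray}), which shows that the qualifications in (1) are necessary.
\end{itemize}
As in \citet{mei2021}, we assume realizable labels and exact gradients.

\cref{sec:motivation} explains informally why normalization is not enough. \cref{sec:properties} introduces NSC and the algorithm, and \cref{sec:analysis} gives the general convergence theorem. \cref{sec:glm} contains the upper and lower bounds for GLMs, and \cref{sec:conclusion} lists open problems. All proofs are in the appendix.

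\section{Motivation}
\label{sec:motivation}

Let $\sigma$ be the sigmoid and consider $v\mapsto(\sigma(v)-1/2)^2$, started at $v=-W$. The derivative has size about $e^{-W}$, so gradient descent (GD) with a constant step size takes exponential time. Normalized GD takes $O(W)$ steps, because the small derivative has the correct sign.

This works because the plateau supplies the whole gradient. Suppose other examples are nearly fitted. Their residual gradients then determine the normalized direction until they have been reduced to about $e^{-W}$. In this way a plateau turns a task of constant accuracy into a least squares problem of exponential accuracy. Our lower bound takes this to the extreme: the nearly fitted examples cancel the gradient of the saturated example \emph{exactly}, for exponentially many iterations.

High accuracy least squares is easy for Newton's method. The difficulty is that plateaus have negative curvature, so convex analysis does not apply. We will show that the negative curvature is bounded by the rate at which the iterates approach the solution. Only a limited amount of it can therefore be met along a trajectory.

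\section{Non-uniform Properties and Algorithms}
\label{sec:properties}

\subsection{Non-uniform Self-concordance}

Let $f:\R^d\to\R$ be twice continuously differentiable. For a point $\theta^*$ and a constant $K\ge1$, denote
\begin{align*}
D(\theta) &\coloneqq \ip{\nabla f(\theta)}{\theta-\theta^*},\\
Q(\theta,s) &\coloneqq s^\top \nabla^2 f(\theta)\, s + K\cdot D(\theta)\cdot\|s\|^2,\\
\gE(\theta,s) &\coloneqq \nabla f(\theta+s)-\nabla f(\theta)-\nabla^2 f(\theta)\, s .
\end{align*}
Here $D$ is the rate at which gradient flow decreases $\frac12\|\theta-\theta^*\|^2$. The form $Q$ is the Hessian with a non-uniform shift, and $\gE$ is the error made by linearizing the gradient.

\begin{definition}[Non-uniform Self-concordance (NSC)]
\label{def:nsc}
The function $f$ satisfies NSC with $(K,\theta^*)$ if $D(\theta)\ge0$ for all $\theta$, and for all $\theta$ and $\|s\|\le 1/K$,
\begin{align}
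\|\gE(\theta,s)\| &\le K\cdot Q(\theta,s), \label{eq:nsc1}\\
\ip{\gE(\theta,s)}{\theta+s-\theta^*} &\le \tfrac12\cdot D(\theta+s) + K^2\cdot\|s\|^2\cdot Q(\theta,s). \label{eq:nsc2}
\end{align}
\end{definition}

Without the shift, \cref{eq:nsc1} is the usual consequence of quasi-self-concordance for convex functions \citep{bach2010,doikov2023}. With the shift, it implies $Q\ge0$, that is,
\begin{align}
\label{eq:negative}
\nabla^2 f(\theta)\succeq -K\cdot D(\theta)\cdot I .
\end{align}
Since $D(\theta)\le\|\theta-\theta^*\|\cdot\|\nabla f(\theta)\|$, negative curvature is bounded by a multiple of the gradient norm, as in non-uniform smoothness. Positive curvature is unrestricted. \cref{eq:nsc2} says that linearization costs at most half of the progress toward $\theta^*$, up to a fourth-order term. For fixed $(K,\theta^*)$, NSC is preserved by non-negative linear combinations.

\subsection{Gradient-regularized Newton Method}

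\begin{definition}[Gradient-regularized Newton (GRN)]
\label{def:grn}
Given $\eta>0$ and a tolerance $\tau\ge0$, let $\lambda_t=\|\nabla f(\theta_t)\|/\eta$. Update $\theta_{t+1}\gets\theta_t+s_t$, where $s_t$ is any vector with
\begin{align}
\label{eq:grn}
\big\| (\nabla^2 f(\theta_t)+\lambda_t I)\, s_t + \nabla f(\theta_t) \big\| \le \tau\cdot\lambda_t\cdot\|s_t\| .
\end{align}
\end{definition}

For $\tau=0$ the step solves
\[
s_t=-\eta\cdot\frac{\nabla f(\theta_t)+\nabla^2 f(\theta_t)\,s_t}{\|\nabla f(\theta_t)\|}.
\]
Thus GRN is normalized GD with the gradient replaced by its linear prediction at the next iterate. The algorithm is not new. It is due to \citet{polyak2009}, and \citet{doikov2023} proved its global linear convergence for convex quasi-self-concordant functions. Our contribution is the non-convex analysis.

\section{Non-uniform Analysis}
\label{sec:analysis}

\begin{theorem}
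\label{thm:general}
Suppose $f$ satisfies NSC with $(K,\theta^*)$, $\nabla f(\theta_1)\neq0$, and $\|\theta_1-\theta^*\|\le W$ with $W\ge1$. Denote $R\coloneqq W+1$. Let $\Lambda\ge0$ and let $T$ be an integer with
\[
T\ \ge\ 576\cdot K^2R^4\cdot(KR^2+\Lambda).
\]
Then GRN with $\eta=1/(8KR)$ and $\tau\le1/(8T)$ is well defined for $T$ steps, its iterates stay within distance $R$ of $\theta^*$, and
\[
\|\nabla f(\theta_{T+1})\|\le e^{-\Lambda}\cdot\|\nabla f(\theta_1)\| .
\]
\end{theorem}

The proof does not use function values. It has three steps.
\begin{itemize}
\item[(1)] When the gradient direction turns, the logarithm of the gradient norm drops by a multiple of the squared angle, except for a term due to negative curvature.
\item[(2)] By \cref{eq:negative}, these exceptional terms are paid for by the decrease of $\|\theta_t-\theta^*\|^2$. Hence the sum of squared angles is $O(KR^2+\Lambda)$ unless the gradient has become small.
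\item[(3)] Most steps have length about $\eta$, and a long path that turns so little cannot stay in a ball of radius $R$.
\end{itemize}
The last step is a discrete form of the classical inequality between length and total curvature \citep{chakerian1962}.

\begin{remark}
The \emph{gradient norm} converges linearly, at a rate that involves neither the smoothness constant nor the dimension. If $f$ also satisfies N\L{} on the ball with coefficient at least $C$, then $C$ enters the iteration count only through $\log(1/C)$. Analyses that insert N\L{} into a descent lemma pay a power of $1/C$ \citep{mei2021,vaswani2026}.
\end{remark}

\section{Generalized Linear Models}
\label{sec:glm}

\subsection{Basic Settings and Notations}

An instance has examples $i\in[N]$ with features $\phi_i\in\R^d$, $\|\phi_i\|\le1$, offsets $b_i\in\R$, and weights $p_i>0$ that sum to one. The logit of example $i$ is $z_i=b_i+\phi_i^\top\theta$. The labels are realizable: $y_i=\sigma(z_i^*)$, where $z_i^*=b_i+\phi_i^\top\theta^*$. The objective is
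\begin{align}
\gL(\theta)=\sum_{i=1}^N p_i\cdot\ell_i(z_i),\qquad \ell_i(z)\coloneqq(\sigma(z)-y_i)^2 .
\end{align}
Unless stated otherwise, $\sigma(z)=1/(1+e^{-z})$. We are given $\theta_1$ and $W\ge1$ with $\|\theta_1-\theta^*\|\le W$, and a target $\epsilon\in(0,1/2]$. We keep the notation $R=W+1$.

The setting of \citet{hazan2015} and \citet{mei2021} is $b_i=0$ and $p_i=1/N$; rational weights amount to repeating examples. Offsets make the class invariant under translation of $\theta$. They arise, for example, when the neuron corrects the output of a fixed model.

A \emph{first-order algorithm} sees the instance only through queries that return $\gL(\theta)$ and $\nabla\gL(\theta)$. Let $\gT(d,W,\epsilon)$ be the smallest number of queries with which a deterministic first-order algorithm outputs a point with $\gL\le\epsilon$ on every instance.

\subsection{Fast Convergence using Non-uniform Analysis}

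Our key finding is that the MSE satisfies NSC with an absolute constant. The only property of the link function we need is
\begin{align}
\label{eq:link}
\sigma\in C^3,\qquad \sigma'>0,\qquad |\sigma''|\le\sigma',\qquad |\sigma'''|\le\sigma' .
\end{align}
For the sigmoid this follows from $\sigma''=\sigma'(1-2\sigma)$ and $\sigma'''=\sigma'(1-6\sigma')$. The softplus and exponential links also satisfy it.

\begin{lemma}[NSC]
\label{lem:nsc}
Under \cref{eq:link}, $\gL$ satisfies NSC with $(12,\theta^*)$.
\end{lemma}

\begin{lemma}[N\L{}]
\label{lem:nl}
Under \cref{eq:link}, $\|\nabla\gL(\theta)\|\ge 2\cdot e^{-\|\theta-\theta^*\|}\cdot\gL(\theta)$ for all $\theta$.
\end{lemma}

The coefficient in \cref{lem:nl} is exponentially small, but \cref{thm:general} only pays for its logarithm.

\begin{theorem}[Second-order upper bound]
\label{thm:newton}
Under \cref{eq:link}, GRN with $\eta=1/(96R)$ and $\tau=0$ satisfies, for every $\Lambda\ge0$ and $t\ge10^5\cdot R^4\cdot(12R^2+\Lambda)$,
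\[
\gL(\theta_{t+1})\le e^{R-\Lambda}\cdot\|\nabla\gL(\theta_1)\| .
\]
For the sigmoid, $\gL(\theta_t)\le\epsilon$ after $O(W^6+W^4\log(1/\epsilon))$ iterations.
\end{theorem}

\begin{remark}
The linear rate of \citet{mei2021} depends on the smallest sigmoid slope along the trajectory, on the smallest slope at $\theta^*$, and on the smallest positive eigenvalue of the feature covariance. \cref{thm:newton} depends on none of them.
\end{remark}

Next we solve the linear system in \cref{eq:grn} by a Krylov method, using differences of gradients as Hessian-vector products. This gives a first-order algorithm.

\begin{theorem}[First-order upper bound]
\label{thm:upper}
We have
\[
\gT(d,W,\epsilon)\le O\big(W^6+W^4\log(1/\epsilon)\big)\cdot\min\Big\{d,\ (e^W/\epsilon)^{1/3}\cdot\log(e^W/\epsilon)\Big\}.
\]
\end{theorem}

\begin{remark}
The bound of \citet{hazan2015} is $e^{O(W)}/\epsilon^2$. Acceleration for quasar-convex functions \citep{hinder2020,wang2023} gives at best $e^W/\sqrt\epsilon$, up to polynomial factors in $W$. \cref{thm:upper} corresponds to a rate of $e^W/t^3$, up to factors polynomial in $W$ and $\log t$. It beats the classical $\Omega(1/t^2)$ bound because the Hessian has bounded nuclear norm. This effect is known for quadratics \citep{axelsson1986,liu2023}.
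\end{remark}

\subsection{Lower Bounds}

A sequence is \emph{zero-respecting} \citep{carmon2020} if a coordinate of $\theta_t-\theta_1$ is non-zero only when that coordinate of $\nabla\gL(\theta_s)$ was non-zero for some $s<t$. This covers GD and GNGD with arbitrary step sizes, including random ones and ones chosen with full knowledge of the instance. It also covers momentum methods, sign descent, AdaGrad, Adam, and BFGS initialized at the identity.

\begin{theorem}[First-order lower bound]
\label{thm:lower}
Let $W\ge7$, $\epsilon\le1/32$, and let $n$ be an integer with $1\le n\le\frac1{26}(e^W/\epsilon)^{1/3}$.
\begin{description}
\item[(a)] There is an instance with $d=N=n+1$ and no offsets, and a point $\theta_1$ with $\|\theta_1-\theta^*\|\le W$, such that every zero-respecting sequence has $\gL(\theta_t)>\epsilon$ for all $t\le n+1$.
\item[(b)] $\gT(d,W,\epsilon)>n$ for every $d\ge2n+2$.
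\end{description}
\end{theorem}

Combining \cref{thm:upper,thm:lower} gives the complexity of the problem.

\begin{corollary}
\label{cor:tight}
For $d\ge4$, $W\ge7$ and $\epsilon\le1/32$, $\gT(d,W,\epsilon)$ equals $\min\{d,(e^W/\epsilon)^{1/3}\}$ up to factors polynomial in $W$ and $\log(1/\epsilon)$.
\end{corollary}

The construction uses the chain of \citet{nesterov2003} and the resisting rotation of \citet{nemirovski1983}. By itself, a chain of length $n$ can only hide a loss that is polynomially small in $n$. We attach a saturated example to the far end of the chain, and give every link the same small residual, chosen to cancel the gradient of that example. The chain then hides a loss of constant size.

\begin{remark}
Take $\epsilon=1/32$ and $W=O(\log d)$ in part (a). Every zero-respecting method needs $d$ iterations on the MSE. On the same data, GRN needs $O(\log^6 d)$ iterations, and GD on the cross-entropy needs $O(\log^2 d)$ \citep{kakade2011}. Moreover, since $\gL(\theta_1)\le1/4$ on this instance, any guarantee of the form $\gL(\theta_t)\le\gL(\theta_1)\cdot e^{-C(t-1)}$ for GNGD must have $C=O(e^{-W/3})$ in the worst case.
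\end{remark}

\begin{remark}
Long adaptive steps give nearly linear local convergence under fourth-order growth \citep{davis2024}. The recent lower bounds of \citet{ma2026} and \citet{jeong2026} limit what predetermined steps can do on convex functions. \cref{thm:lower} concerns the global phase of a non-convex problem, and it places no restriction on the steps.
\end{remark}

\subsection{Zero Initialization}

\cref{thm:lower} starts on a plateau. If there are no offsets and $\theta_1=0$, then no example is saturated initially. We show that gradient methods are nevertheless led onto a plateau. Consider sequences of the form
\begin{align}
\label{eq:conic}
\theta_1=0,\qquad \theta_{t+1}=-\sum_{s\le t}\eta_{t,s}\cdot\nabla\gL(\theta_s),\qquad \eta_{t,s}\ge0 .
\end{align}
These include GD, GNGD, and the heavy-ball and Nesterov methods, with arbitrary non-negative parameters.

\begin{theorem}
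\label{thm:zero}
For every $n\ge4$ there is an instance with $d=N=n+2$, no offsets and $\|\theta^*\|\le170\log n$ with the following property. Every sequence satisfying \cref{eq:conic} and $\max_{t\le n}\|\theta_t\|\le n$ has $\gL(\theta_t)>10^{-5}$ for all $t\le n$.
\end{theorem}

Thus either the number of iterations or the norm of the iterates is $e^{\Omega(W)}$. This statement cannot be extended to all first-order algorithms. Without offsets, the cross-entropy gradient at $\theta$ can be approximated by a signed combination of MSE gradients on the line through $0$ and $\theta$.

\begin{theorem}
\label{thm:ray}
For instances with no offsets and $\|\theta^*\|\le W$, a deterministic first-order algorithm finds a point with $\gL\le\epsilon$ using $O(W^3\epsilon^{-1}\log(W/\epsilon))$ queries.
\end{theorem}

Hence \cref{thm:lower} cannot drop both the restriction on the method in (a) and the offsets in (b).

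\section{Conclusions and Future Work}
\label{sec:conclusion}

For GLMs, the exponentially small N\L{} coefficient reflects a real barrier for gradient methods, and $e^{W/3}$ is the optimal dimension-free cost. One linear solve per iteration removes the barrier, even though the objective is non-convex.

Several questions remain. We have not optimized the polynomial factors. The algorithms in \cref{thm:upper,thm:ray} use finite differences in exact arithmetic, and we make no claim about their numerical stability. \cref{thm:lower}(b) does not cover general randomized algorithms, and we do not know whether the norm bound in \cref{thm:zero} can be removed. Finally, NSC requires every gradient to point away from one fixed solution. Networks with several hidden units have many symmetric solutions, so they will need a weaker property.

\appendix

\begin{center}
\LARGE\textbf{Appendix}
\end{center}

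\begin{itemize}
\item \cref{app:general} proves the general result, \cref{thm:general}.
\item \cref{app:upper} proves \cref{lem:nsc,lem:nl} and the upper bounds, \cref{thm:newton,thm:upper}.
\item \cref{app:lower} proves the lower bound, \cref{thm:lower}.
\item \cref{app:zero} proves the results on zero initialization, \cref{thm:zero,thm:ray}.
\end{itemize}

\section{Proofs for \cref{sec:analysis}}
\label{app:general}

Throughout, $R\ge2$, $\eta=1/(8KR)$ and $\tau\le1/8$. In particular $K\eta\le1/16$. Write $g_t=\nabla f(\theta_t)$ and $H_t=\nabla^2f(\theta_t)$. For the iterate $\theta_t$, denote
\[
r_t=\|\theta_t-\theta^*\|,\qquad u_t=\frac{g_t}{\|g_t\|},\qquad m_t=\ip{u_t}{\theta_t-\theta^*}\in[0,r_t],\qquad a_t=\eta Km_t=\frac{K D(\theta_t)}{\lambda_t}.
\]
If $g_t\ne0$, then \cref{eq:grn} forces $s_t\ne0$. For the step $s_t$, denote
\[
w_t=-\frac{s_t}{\|s_t\|},\qquad \nu_t=\frac{\|s_t\|}{\eta},\qquad q_t=\frac{\|g_{t+1}\|}{\|g_t\|},\qquad \mu_t=1-\nu_t+\tfrac43(a_t+\tau).
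\]

\begin{lemma}[One step]
\label{lem:step}
Suppose $r_t\le R$ and $g_t\ne0$. Then $H_t+\lambda_tI\succeq\frac78\lambda_tI$, so a step satisfying \cref{eq:grn} exists. Every such step has $g_{t+1}\neq0$, $\mu_t\ge0$, and
\begin{align}
\log q_t &\le -\tfrac{15}{16}\mu_t+\tfrac43a_t+\tfrac73\tau, \label{eq:s1}\\
1-q_t &\le \tfrac{13}{12}\mu_t, \label{eq:s2}\\
\|u_t-w_t\|+\|u_{t+1}-w_t\| &\le \sqrt{2\mu_t}+\tfrac18\mu_t+2\tau, \label{eq:s3}\\
r_{t+1}^2+\eta\, q_t\, m_{t+1} &\le r_t^2+\tau. \label{eq:s4}
\end{align}
\end{lemma}

\begin{proof}
We drop the index $t$. Since $m\le R$, we have $a\le1/8$, and the matrix inequality follows from \cref{eq:negative}. Denote
\[
e=(H+\lambda I)s+g,\qquad h=\frac{Q(\theta_t,s)}{\|s\|\cdot\|g\|}\ge0 .
\]
Note that $\lambda\|s\|=\nu\|g\|$ and $s^\top Hs=Q(\theta_t,s)-a\lambda\|s\|^2$. By \cref{eq:grn}, $\ip{e}{s}\le\tau\lambda\|s\|^2$. Dividing by $\|s\|\cdot\|g\|$ gives
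\begin{align}
\label{eq:basic}
h+(1-a-\tau)\,\nu\le\ip{u}{w}\le1 .
\end{align}
Hence $h\le1$, $\nu\le4/3$, and $\|s\|\le\frac43\eta\le1/K$, so NSC applies to $s$. Also,
\begin{align}
\label{eq:mu}
\mu\ \ge\ 1-(1-a-\tau)\,\nu\ \ge\ h+1-\ip uw\ =\ h+\tfrac12\|u-w\|^2 .
\end{align}

Write $\gE=\gE(\theta_t,s)$. The new gradient is
\begin{align}
\label{eq:newgrad}
g_{t+1}=-\lambda s+e+\gE .
\end{align}
Here $-\lambda s=\nu\|g\|\cdot w$ and $\|e\|\le\tau\cdot\nu\|g\|$. By \cref{eq:nsc1}, $\|\gE\|\le K\eta h\cdot\nu\|g\|\le\frac{\mu}{16}\cdot\nu\|g\|$, and also $K\eta h\le 1/16$. Therefore
\[
g_{t+1}=\nu\|g\|\cdot(w+\zeta),\qquad \|\zeta\|\le\tau+\mu/16,\qquad \|\zeta\|<1 .
\]
It follows that $g_{t+1}\ne0$, $|q/\nu-1|\le\|\zeta\|$, and $\|u_{t+1}-w\|\le2\|\zeta\|$. The last bound and \cref{eq:mu} give \cref{eq:s3}. Next,
\begin{align*}
\log q&\le\nu-1+\tau+\tfrac1{16}\mu=-\tfrac{15}{16}\mu+\tfrac43a+\tfrac73\tau,\\
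1-q&\le1-\nu+\tfrac43\big(\tau+\tfrac1{16}\mu\big)\le\tfrac{13}{12}\mu,
\end{align*}
which are \cref{eq:s1,eq:s2}.

For \cref{eq:s4}, note that $K^2Q(\theta_t,s)=(K\eta)^2h\nu\lambda\le\lambda/2$. By \cref{eq:newgrad,eq:nsc2},
\[
\lambda\ip{-s}{\theta_{t+1}-\theta^*}=\ip{g_{t+1}-\gE-e}{\theta_{t+1}-\theta^*}\ge\tfrac12D(\theta_{t+1})-\tfrac12\lambda\|s\|^2-\tau\lambda\|s\|\,r_{t+1}.
\]
Thus
\[
r_t^2-r_{t+1}^2=2\ip{-s}{\theta_{t+1}-\theta^*}+\|s\|^2\ge\frac{D(\theta_{t+1})}{\lambda}-2\tau\|s\|\,r_{t+1}.
\]
Finally, $D(\theta_{t+1})/\lambda=\eta\,q\,m_{t+1}$, and $2\|s\|\,r_{t+1}\le2\cdot\frac1{6R}\cdot2R\le1$.
\end{proof}

\begin{proof}[Proof of \cref{thm:general}]
We have $T\tau\le1/8$. By induction on $t$, \cref{lem:step} applies to every step $t\le T$, and \cref{eq:s4} gives
\begin{align}
\label{eq:fejer}
r_{t+1}^2+\eta\sum_{j\le t}q_j\,m_{j+1}\le W^2+1\le R^2 .
\end{align}
Suppose for contradiction that $\sum_{t\le T}\log q_t>-\Lambda$. Denote
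\[
S=\sum_{t\le T}\mu_t,\qquad A=\sum_{t\le T}a_t,\qquad \Gamma=KR^2+\Lambda .
\]
Note that $4\le\Gamma\le T$.

\paragraph{First part: $S\le2\Gamma$.}
Summing \cref{eq:s1} gives $\frac{15}{16}S\le\Lambda+\frac43A+\frac7{24}$. By \cref{eq:s2}, $m_{t+1}\le q_tm_{t+1}+\frac{13}{12}R\mu_t$. Together with \cref{eq:fejer} and $\eta KR=1/8$, this yields
\[
A\le\eta K\Big(m_1+\sum_{t\le T}q_tm_{t+1}+\tfrac{13}{12}RS\Big)\le\tfrac18+K(W^2+1)+\tfrac{13}{96}S .
\]
Combining the two bounds,
\[
\tfrac34S\le\big(\tfrac{15}{16}-\tfrac{13}{72}\big)S\le\Lambda+\tfrac43K(W^2+1)+\tfrac{11}{24}\le\tfrac43\Gamma .
\]

\paragraph{Second part: the path is short.}
We have
\begin{align*}
m_{t+1}-m_t&=\ip{u_{t+1}-w_t}{\theta_{t+1}-\theta^*}+\ip{w_t}{s_t}+\ip{w_t-u_t}{\theta_t-\theta^*}\\
&\le-\eta\nu_t+R\big(\sqrt{2\mu_t}+\tfrac18\mu_t+2\tau\big). \qquad(\text{by \cref{eq:s3}})
\end{align*}
Sum over $t\le T$, using $\nu_t\ge1-\mu_t$, $m_1\le R$, $m_{T+1}\ge0$ and Cauchy--Schwarz. This gives
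\[
\eta\,(T-S)\le R\big(\tfrac54+\tfrac18S+\sqrt{2TS}\big).
\]
Since $\eta\le R/32$, $S\le2\Gamma$ and $4\le\Gamma\le T$, we obtain
\[
\eta T\le R\big(\tfrac58\Gamma+2\sqrt{T\Gamma}\big)<3R\sqrt{T\Gamma}.
\]
Hence $T<9R^2\Gamma/\eta^2=576K^2R^4\Gamma$, a contradiction.
\end{proof}

\section{Proofs for the Upper Bounds in \cref{sec:glm}}
\label{app:upper}

\subsection{NSC and N\L{}}

Fix one example and drop its index. Define the following functions of the logit $z$:
\[
\Delta=z-z^*,\qquad \alpha=\sigma'(z)^2,\qquad \beta=\sigma'(z)\cdot|\sigma(z)-y|,\qquad \omega=\alpha+\beta .
\]
Since $\sigma$ is increasing, $\ell'(z)\Delta=2\beta|\Delta|$. Therefore
\begin{align}
\label{eq:D}
D(\theta)=\sum_ip_i\cdot2\beta_i|\Delta_i|\ge0 .
\end{align}
By \cref{eq:link}, $\log\sigma'$ is $1$-Lipschitz. Integrating $\sigma'$ between $z$ and $z^*$ gives
\begin{align}
\label{eq:ab}
(1-e^{-|\Delta|})\cdot\alpha\le\beta\le(e^{|\Delta|}-1)\cdot\alpha .
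\end{align}

\begin{proof}[Proof of \cref{lem:nsc}]
We have $\ell''=2\alpha+2\sigma''(\sigma-y)$ and $\ell'''=6\sigma'\sigma''+2\sigma'''(\sigma-y)$. Hence
\begin{align}
\label{eq:derivs}
|\ell''-2\alpha|\le2\beta,\qquad |\ell'''|\le6\alpha+2\beta\le6\omega .
\end{align}
In particular $\ell''-\omega\ge\alpha-3\beta$. If $|\Delta|\le1/4$, then $3\beta\le\alpha$ by \cref{eq:ab}. Otherwise $3\beta\le12\beta|\Delta|$. In both cases $\omega\le\ell''+12\beta|\Delta|$.

Let $\|s\|\le1/12$ and $h_i=\phi_i^\top s$, so that $|h_i|\le\|s\|$. By \cref{eq:D},
\begin{align}
\label{eq:omegaQ}
\sum_ip_i\,\omega_i(z_i)\,h_i^2\le s^\top\nabla^2\gL(\theta)s+6D(\theta)\|s\|^2\le Q(\theta,s).
\end{align}

The function $\omega$ is positive and locally Lipschitz, with $|\omega'|\le3\omega$ almost everywhere. On an interval of length $1/12$ it therefore varies by a factor of at most $e^{1/4}\le4/3$. Let $\rho_i=\ell_i'(z_i+h_i)-\ell_i'(z_i)-\ell_i''(z_i)h_i$. By Taylor's theorem and \cref{eq:derivs},
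\begin{align}
\label{eq:rho}
|\rho_i|\le4h_i^2\cdot\min\{\omega_i(z_i),\ \omega_i(z_i+h_i)\}.
\end{align}
Since $\gE(\theta,s)=\sum_ip_i\rho_i\phi_i$, \cref{eq:omegaQ,eq:rho} give $\|\gE(\theta,s)\|\le4Q(\theta,s)$. This proves \cref{eq:nsc1}.

For \cref{eq:nsc2}, let $x_i=|\Delta_i+h_i|$ and $\beta_i^+=\beta_i(z_i+h_i)$. There are two cases.
\begin{itemize}
\item If $x_i\le36\|s\|^2$, then $|\rho_i|\,x_i\le144\|s\|^2\,\omega_i(z_i)\,h_i^2$ by \cref{eq:rho}.
\item If $x_i>36\|s\|^2$, we use \cref{eq:ab} and $1-e^{-x}\ge x/(1+x)$ to get $\omega_i(z_i+h_i)\le(2+1/x_i)\beta_i^+$. Then
\[
|\rho_i|\,x_i\le4\|s\|^2(2+1/x_i)\,\beta_i^+x_i\le\big(\tfrac1{18}+\tfrac19\big)\beta_i^+x_i\le\beta_i^+x_i .
\]
\end{itemize}
Summing with weights $p_i$, and using \cref{eq:D} at $\theta+s$ and \cref{eq:omegaQ}, we get
\[
\ip{\gE(\theta,s)}{\theta+s-\theta^*}\le\sum_ip_i|\rho_i|\,x_i\le\tfrac12D(\theta+s)+144\|s\|^2Q(\theta,s).\qedhere
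\]
\end{proof}

\begin{proof}[Proof of \cref{lem:nl}]
We may assume $r=\|\theta-\theta^*\|>0$. By \cref{eq:ab}, $\ell=\beta^2/\alpha\le(e^{|\Delta|}-1)\beta$. Since $|\Delta_i|\le r$ and $(e^x-1)/x$ is increasing, \cref{eq:D} gives
\[
\gL(\theta)\le\frac{e^r-1}{2r}\cdot D(\theta)\le\frac{e^r}{2}\cdot\|\nabla\gL(\theta)\| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of \cref{thm:newton}]
If $\nabla\gL(\theta_1)=0$, then $\gL(\theta_1)=0$ by \cref{lem:nl} and the method stops. Otherwise apply \cref{thm:general} with $K=12$, noting that $576\cdot144\le10^5$, and then apply \cref{lem:nl}. For the sigmoid we have $\|\nabla\gL\|\le1$, and we take $\Lambda=R+\log(1/\epsilon)$.
\end{proof}

\subsection{First-order Implementation}

For the sigmoid, $\alpha\le1/16$ and $\beta\le1/4$, so \cref{eq:derivs} gives $|\ell''|\le1$ and $|\ell'''|\le1$. Thus $\nabla^2\gL=\sum_ip_i\ell_i''\phi_i\phi_i^\top$ has nuclear norm at most $1$ and is $1$-Lipschitz. The next lemma combines the treatment of outlying eigenvalues by \citet{axelsson1986} with the perturbed-matrix view of inexact Krylov methods \citep{simoncini2003}.

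\begin{lemma}
\label{lem:krylov}
Let $\delta,\tau\in(0,1]$ and $\lambda\ge\delta$. Suppose $g=\nabla\gL(\theta)\ne0$ is known and $M\coloneqq\nabla^2\gL(\theta)+\lambda I\succeq\frac78\lambda I$. Denote
\[
\gamma=\tau\delta/4,\qquad k=\min\Big\{d,\ \big\lceil\delta^{-1/3}\big(2+\log(8/\gamma)\big)\big\rceil\Big\}.
\]
Then $k$ further gradient queries suffice to compute $s$ with $\|Ms+g\|\le\tau\lambda\|s\|$.
\end{lemma}

\begin{proof}
\textbf{First part: a residual polynomial.}
We claim that there is a product $P(x)=\prod_j(1-x/x_j)$ of at most $k$ factors, with all $x_j\ge\frac78\lambda$, such that $\|P(M)\|\le\gamma/4$.

If $k=d$, take the $x_j$ to be the eigenvalues of $M$. Otherwise let $J=[\frac78\lambda,\ \lambda+\delta^{1/3}]$. By the nuclear norm bound, at most $\delta^{-1/3}$ eigenvalues of $M$ lie above $J$. Take these as roots; the corresponding factors have values in $[0,1]$ on $J$. The endpoints of $J$ have ratio $\kappa\le4\delta^{-2/3}$. The Chebyshev polynomial of degree $j$ for $J$, scaled to equal $1$ at $0$, has its roots in $J$ and is at most $2e^{-2j/\sqrt\kappa}$ in absolute value on $J$. Multiplying by it, with $j=\lceil\delta^{-1/3}\log(8/\gamma)\rceil$, proves the claim.

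\textbf{Second part: the algorithm.}
Let $\varsigma=\frac{\gamma}{4k^2}(\delta/5)^k$ and $v_1=g/\|g\|$. For $j=1,\dots,k$, compute
\[
\tilde v_j=\frac{\nabla\gL(\theta+\varsigma v_j)-g}{\varsigma}+\lambda v_j=Mv_j+e_j,\qquad\|e_j\|\le\varsigma .
\]
Stop if $j=k$ or if $\tilde v_j$ lies in the span of $v_1,\dots,v_j$. Otherwise obtain $v_{j+1}$ by orthonormalizing $\tilde v_j$ against $v_1,\dots,v_j$.

Let $\tilde M=M+\sum_je_jv_j^\top$. Then $\tilde Mv_j=\tilde v_j$ and $\|\tilde M-M\|\le k\varsigma\le\gamma\delta/20$. The span of the $v_j$ equals the span of $g,\tilde Mg,\dots,\tilde M^{k-1}g$. Output the vector $s$ in this span that minimizes $\|\tilde Ms+g\|$, which can be computed from the $\tilde v_j$. Since $P(0)=1$, we have $\|\tilde Ms+g\|\le\|P(\tilde M)g\|$.

\textbf{Third part: the error.}
Each of the matrices $I-M/x_j$ and $I-\tilde M/x_j$ has norm at most $1+\frac{8(2+\lambda)}{7\lambda}\le5/\delta$. Their difference has norm at most $k\varsigma\cdot5/\delta$. By telescoping,
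\[
\|P(\tilde M)-P(M)\|\le k^2\varsigma\,(5/\delta)^k=\gamma/4 .
\]
Hence $\|\tilde Ms+g\|\le\frac\gamma2\|g\|$. It follows that $\frac\delta2\|s\|\le\|\tilde Ms\|\le2\|g\|$, and so
\[
\|Ms+g\|\le\tfrac\gamma2\|g\|+\tfrac{\gamma\delta}{20}\cdot\tfrac4\delta\|g\|\le\gamma\|g\| .
\]
In particular $(1+\lambda)\|s\|\ge\|Ms\|\ge\|g\|/2$. Since $\lambda/(1+\lambda)\ge\delta/2$, we get $\tau\lambda\|s\|\ge\gamma\|g\|$.
\end{proof}

\begin{proof}[Proof of \cref{thm:upper}]
Let $\Lambda=R+\log(1/\epsilon)$ and $\delta=e^{-\Lambda}$. Let $T$ be the smallest integer allowed by \cref{thm:general} with $K=12$, and let $\tau=1/(8T)$. Run GRN for $T$ steps, stopping early if $\|g_t\|\le\delta$.

Before stopping we have $\lambda_t=\|g_t\|/\eta\ge\delta$. By \cref{eq:fejer} for the preceding steps, $r_t\le R$, so \cref{lem:step} gives $H_t+\lambda_tI\succeq\frac78\lambda_tI$. Thus \cref{lem:krylov} implements each step with
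\[
k+1=O\big(\min\{d,\ (e^W/\epsilon)^{1/3}\log(e^W/\epsilon)\}\big)
\]
queries. Since $\|g_1\|\le1$, \cref{thm:general} shows that the final point has gradient norm at most $\delta$ and is within distance $R$ of $\theta^*$. By \cref{lem:nl}, its loss is at most $e^R\delta=\epsilon$.
\end{proof}

\section{Proof of \cref{thm:lower}}
\label{app:lower}

For an example with label $1/2$, we have $\ell'(z)=\psi(z)$, where
\[
\psi(z)\coloneqq\sigma'(z)\,(2\sigma(z)-1)=\sigma'(z)\tanh(z/2).
\]
The function $\psi$ is odd, and $0<\psi(z)\le e^{-z}$ for $z>0$. For $z\in[0,1]$, we have $\psi(z)\ge\sigma'(1)\tanh(1/2)\,z\ge z/12$.

\paragraph{The instance.}
We first use offsets and start at $0\in\R^{n+1}$. Let $e_1,\dots,e_{n+1}$ be the standard basis, and denote
\[
B=W-1,\qquad p=16\epsilon\le\frac12,\qquad w=\frac{1-p}{n}\ge\frac1{2n},\qquad c=\frac1{2\sqrt{nW}} .
\]
The examples are as follows. All labels are $1/2$.
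\begin{center}
\begin{tabular}{llll}
\toprule
example & weight & feature & offset\\
\midrule
$1\le k<n$ & $w$ & $(e_{k+1}-e_k)/2$ & $b$\\
$n$ & $w$ & $(c\,e_{n+1}-e_n)/2$ & $b$\\
$n+1$ & $p$ & $e_{n+1}$ & $-B$\\
\bottomrule
\end{tabular}
\end{center}
We choose $b>0$ to satisfy the balance equation
\begin{align}
\label{eq:balance}
\tfrac12\,w\,c\,\psi(b)=p\,\psi(B).
\end{align}
To see that this is possible, let $\bar b=96\,p\,e^{-B}n^{3/2}\sqrt W$. Since $26^3>6144e$, the assumption on $n$ gives $384\,p\,e^{-B}n^3\le1$. Therefore
\begin{align}
\label{eq:bbar}
\bar b\le\frac{\sqrt W}{4n^{3/2}},\qquad\text{and hence}\qquad \bar b^2\le24\,p\,We^{-B}\le12We^{1-W}\le1 .
\end{align}
Thus $0<2p\psi(B)/(wc)\le\bar b/12\le\psi(\bar b)$. By the intermediate value theorem, \cref{eq:balance} has a solution $b\in(0,\bar b]$.

\paragraph{Realizability.}
Define $\theta^*(n+1)=B$, and $\theta^*(k)=cB+2b(n+1-k)$ for $k\le n$. Every logit is zero at $\theta^*$, which matches the labels. By \cref{eq:bbar}, $0<\theta^*(k)\le\sqrt{W/n}$ for $k\le n$. Hence $\|\theta^*\|^2\le(W-1)^2+W\le W^2$.

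\paragraph{The chain property.}
Let $V_k$ be the span of $e_1,\dots,e_k$, with $V_0=\{0\}$. Suppose $\theta\in V_k$ with $k\le n-1$. Examples $k+1,\dots,n$ have logit $b$, and example $n+1$ has logit $-B$. Their total contribution to the gradient telescopes to
\[
\tfrac12w\psi(b)\,(c\,e_{n+1}-e_{k+1})-p\psi(B)\,e_{n+1}=-\tfrac12w\psi(b)\,e_{k+1}.\qquad(\text{by \cref{eq:balance}})
\]
Examples $1,\dots,k$ have features in $V_{k+1}$. Therefore
\begin{align}
\label{eq:chain}
\theta\in V_k\ \Longrightarrow\ \nabla\gL(\theta)\in V_{k+1},\qquad 0\le k\le n-1 .
\end{align}
On the other hand, example $n+1$ alone gives
\begin{align}
\label{eq:hidden}
\theta\in V_n\ \Longrightarrow\ \gL(\theta)\ge p\,\big(1/2-\sigma(-B)\big)^2>\epsilon .
\end{align}

\paragraph{Part (a).}
By \cref{eq:chain} and induction, a zero-respecting sequence started at $0$ has $\theta_t\in V_{t-1}$ for $t\le n+1$. By \cref{eq:hidden}, all these points have loss above $\epsilon$. It remains to remove the offsets. Each logit equals $\phi_i^\top(\theta-\theta^*)$. In the variable $\theta-\theta^*$, the instance therefore has no offsets, its solution is $0$, and the starting point is $-\theta^*$. The zero-respecting property is unaffected by this translation.

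\paragraph{Part (b).}
By translation we may assume that the given initial point is $0$. Fix a deterministic algorithm on $\R^d$ that makes queries $x_1,\dots,x_n$ and outputs $x_{n+1}$. We construct a matrix $U$ with orthonormal columns $U_1,\dots,U_{n+1}$ and use the objective $x\mapsto\gL(U^\top x)$. This is a valid instance, with features $U\phi_i$ and solution $U\theta^*$.

When $x_t$ is announced, choose a unit vector $U_t$ orthogonal to $x_1,\dots,x_t$ and to $U_1,\dots,U_{t-1}$. This is possible because $d\ge2n+2$. All later columns will also be orthogonal to $x_t$. Thus $U^\top x_t$ is already determined and lies in $V_{t-1}$. For $t\le n$, \cref{eq:chain} shows that the value $\gL(U^\top x_t)$ and the gradient $U\nabla\gL(U^\top x_t)$ depend only on $U_1,\dots,U_t$. So the query can be answered consistently with the final $U$. The output satisfies $U^\top x_{n+1}\in V_n$, and its loss exceeds $\epsilon$ by \cref{eq:hidden}. \qed

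\section{Proofs for Zero Initialization}
\label{app:zero}

\subsection{Proof of \cref{thm:zero}}

Write $\theta=(a,c,x)\in\R\times\R\times\R^n$, and let $e_1,\dots,e_n$ be the standard basis of $\R^n$, with $e_0=0$. Denote $B=\log(48n^{10})$ and $\kappa=n^{-3}$. The examples are
\begin{center}
\begin{tabular}{lll}
\toprule
example & weight & feature\\
\midrule
$\mathrm I$ & $1/2$ & $(1/4,\ 0,\ 0)$\\
$\mathrm{II}$ & $1/600$ & $(-3/4,\ 1/4,\ 0)$\\
$1\le k\le n$ & $299/(600n)$ & $(0,\ 0,\ \kappa(e_k-e_{k-1}))$\\
\bottomrule
\end{tabular}
\end{center}
The labels are generated by $\theta^*=(4B,\ 12B,\ n^{-1/2}\mathbf 1)$. Thus $z_{\mathrm I}^*=B$, $z_1^*=\kappa/\sqrt n$, and all other target logits are zero. Since $B\le13\log n$, we have $\|\theta^*\|\le13B\le170\log n$.

\paragraph{First part: the total step size is at most $e^B$.}
If $x$ is supported on its first $k$ coordinates, then examples $k+2,\dots,n$ are fitted exactly, so the $x$-part of the gradient is supported on the first $k+1$ coordinates. By induction, $x(n)=0$ at $\theta_1,\dots,\theta_n$.

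Consider any $\theta$ with $x(n)=0$ and $\|\theta\|\le n$. The differences $\Delta_k=z_k-z_k^*$ telescope to $\sum_{k\le n}\Delta_k=-\kappa/\sqrt n$. Also $|z_k|$, $|z_k^*|$ and $|\Delta_k|$ are at most $2\kappa n$. By the mean value theorem, $\ell_k'(z_k)=2\sigma'(z_k)\sigma'(\tilde z_k)\Delta_k$ for some $|\tilde z_k|\le2\kappa n$. Since $\frac14(1-z^2/4)\le\sigma'(z)\le\frac14$, we get $|\ell_k'(z_k)-\Delta_k/8|\le(2\kappa n)^3/16$. Hence, for $n\ge4$,
\[
\sum_{k\le n}\ell_k'(z_k)\le-\frac{\kappa}{8\sqrt n}+\frac{\kappa^3n^4}2\le-\frac\kappa{16\sqrt n}.
\]
Let $v=(0,0,(1,2,\dots,n))$. It has inner product $\kappa$ with each of the features $1,\dots,n$, and is orthogonal to the other two. Therefore
\[
\ip v{-\nabla\gL(\theta)}\ge\frac1{3n}\cdot\frac{\kappa^2}{16\sqrt n}=\frac{n^{-15/2}}{48}.
\]
For $t<n$ we have $\ip v{\theta_{t+1}}\le n^{3/2}\cdot n$. By \cref{eq:conic},
\begin{align}
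\label{eq:total}
\sum_{s\le t}\eta_{t,s}\le48n^{10}=e^B .
\end{align}

\paragraph{Second part: an invariant region.}
Let $\gR=\{\theta: a\ge-4,\ a-c\ge-4\}$ and write $z=z_{\mathrm I}=a/4$. On $\gR$ we have $z\ge-1$ and $z_{\mathrm{II}}\le1-2z$. It follows that
\begin{align*}
-\ell_{\mathrm I}'&=2\sigma'(z)\big(\sigma(-z)-\sigma(-B)\big)\ge2\sigma(z)^3e^{-2z}-\tfrac12e^{-B}\ge0.038\,e^{-2z}-\tfrac12e^{-B},\\
|\ell_{\mathrm{II}}'|&\le\sigma'(z_{\mathrm{II}})\le e^{1-2z}.
\end{align*}
Both $-\partial_a\gL$ and $-(\partial_a-\partial_c)\gL$ are at least $-\frac18\ell_{\mathrm I}'-\frac1{600}|\ell_{\mathrm{II}}'|$. Since $0.038/8>e/600$, both are at least $-e^{-B}$ on $\gR$.

Suppose $\theta_1,\dots,\theta_t\in\gR$ with $t<n$. By \cref{eq:conic,eq:total}, $\theta_{t+1}$ has $a\ge-1$ and $a-c\ge-1$. Since $\theta_1=0\in\gR$, induction gives $\theta_1,\dots,\theta_n\in\gR$.

\paragraph{Third part: the loss on $\gR$.}
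If $z\le1$, then example $\mathrm I$ contributes at least $\frac12(\sigma(B)-\sigma(1))^2>10^{-2}$. If $z>1$, then $z_{\mathrm{II}}<-1$, and example $\mathrm{II}$ contributes at least $\frac1{600}(1/2-\sigma(-1))^2>10^{-5}$. \qed

\subsection{Proof of \cref{thm:ray}}

Let $\gamma=\epsilon/(2W)$, and let $G(\theta)=\sum_ip_i(\sigma(z_i)-y_i)\phi_i$ be the cross-entropy gradient.

\paragraph{First part: recovering $G$.}
With $\psi$ as in \cref{app:lower}, we have $\ell_i'(z)=\psi(z)+(1-2y_i)\sigma'(z)$. The function $\psi$ is odd and $\sigma'$ is even. Since there are no offsets, for every real $s$,
\begin{align}
\label{eq:odd}
\nabla\gL(s\theta)-\nabla\gL(-s\theta)=2\sum_ip_i\,\psi(sz_i)\,\phi_i,\qquad 2\nabla\gL(0)=\sum_ip_i\big(\tfrac12-y_i\big)\phi_i .
\end{align}

We use Bernstein's theorem \citep[Theorem 8.2]{trefethen2013}. If a function is analytic and bounded by $1$ inside the ellipse with foci $\pm1$ and semi-axes summing to $\varrho$, then some polynomial of degree $j$ approximates it on $[-1,1]$ within $2\varrho^{-j}/(\varrho-1)$. The sigmoid is analytic and bounded by $1$ for $|\operatorname{Im}z|\le\pi/2$, so the theorem applies to $z\mapsto\sigma(Wz)$ with $\varrho=1+1/W$. Taking odd parts, we obtain $P(z)=\sum_{j<m}P_jz^{2j+1}$ with $m=O(W\log(W/\epsilon))$ and
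\[
|P(z)-\sigma(z)+\tfrac12|\le\gamma/2\qquad\text{for }|z|\le W .
\]

Near zero, $\psi(z)=-\sigma''(z)=\sum_{j\ge0}c_jz^{2j+1}$. Every $c_j$ is non-zero, because every odd Taylor coefficient of $\tanh$ is non-zero. For $\varsigma>0$, let $\alpha_1,\dots,\alpha_m$ solve the non-singular Vandermonde system
\[
\sum_{k=1}^m\alpha_k\,(k\varsigma)^{2j+1}=P_j/c_j,\qquad j=0,\dots,m-1 .
\]
As $\varsigma\to0$ we have $\alpha_k=O(\varsigma^{1-2m})$, and hence $\sum_k\alpha_k\psi(k\varsigma z)=P(z)+O(\varsigma^2)$ uniformly for $|z|\le W$. Fix $\varsigma$, depending only on $W$ and $\epsilon$, so that this error is at most $\gamma/2$. By \cref{eq:odd}, the vector
\[
\hat G(\theta)=2\nabla\gL(0)+\frac12\sum_{k=1}^m\alpha_k\big(\nabla\gL(k\varsigma\theta)-\nabla\gL(-k\varsigma\theta)\big)
\]
satisfies $\|\hat G(\theta)-G(\theta)\|\le\gamma$ whenever $\|\theta\|\le W$. It costs $2m+1$ queries.

\paragraph{Second part: descent.}
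We follow the GLMtron analysis of \citet{kakade2011}. Start from $\theta_1=0$, and let $\theta_{t+1}$ be the projection of $\theta_t-\hat G(\theta_t)$ onto the ball $\|\theta\|\le W$. Stop when $\gL(\theta_t)\le\epsilon$.

The sigmoid is increasing and $\frac14$-Lipschitz, so $\ip{G(\theta)}{\theta-\theta^*}\ge4\gL(\theta)$. By Jensen's inequality, $\|G(\theta)\|^2\le\gL(\theta)$. Hence, as long as $\gL(\theta_t)>\epsilon$,
\[
\|\theta_{t+1}-\theta^*\|^2-\|\theta_t-\theta^*\|^2\le-8\gL(\theta_t)+4W\gamma+2\gL(\theta_t)+2\gamma^2\le-3\epsilon .
\]
The algorithm therefore stops after at most $W^2/(3\epsilon)$ steps, each of which uses $O(W\log(W/\epsilon))$ queries. \qed

\end{document}
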